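# Finite-Time Resilient Formation Control Without a Common Frame: Tight Redundancy Bounds for Memoryless Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much network redundancy $n$ single-integrator agents in $\mathbb R^d$ need in order to reach a formation about stationary leaders, when each agent may have $F$ adversarial in-neighbors. The controllers considered are memoryless, have bounded inputs, and use neither a common coordinate frame nor neighbor labels. Solutions are understood in the sense of Krasovskii. For $n\ge16F$, we prove that the least $r$ for which one such controller succeeds on all strongly $r$-robust digraphs with at most $n$ agents is

$$\Theta\left(F\min\left\{d,\ \frac{\log(n/F)}{\log\log(n/F)}\right\}\right).$$

It equals $(d+1)F+1$ once $n\ge(4d)^{6d}F$. Thus the factor $d$ paid by safe-point methods is necessary only in networks whose size is superexponential in $d$. The upper bound is attained by explicit controllers that converge in finite time, with a time bound independent of $d$. The lower bound assumes no validity or safety requirement. A discrete-time version with a sufficiently slowly decaying step converges exponentially.

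## I. Introduction

Agents that hold a formation usually measure one another in their own body frames. If some agents are adversarial, the others must reject false measurements without knowing which ones are false. This is possible only if the network has enough redundant edges, and a basic design question is how many are needed.

For scalar states the answer is well understood. Filters of the W-MSR family [2] achieve leader-follower consensus under $F$-local attacks on strongly $(2F+1)$-robust digraphs [3], [4]. They can be applied to vectors coordinate by coordinate, or block by block [5], but the guarantee then presumes that all agents use the same axes. Safe-point methods rely instead on intersections of convex hulls, which do not depend on axes [6], [7]. Their robustness requirement is $(d+1)F+1$, which exceeds the size of the network when $d$ is large. Coordinate-free guarantees that do not depend on $d$ are known for complete networks [8], and for undirected networks whose behaving subgraph has algebraic connectivity at least a constant multiple of $F$ [9]. Neither class includes general robust digraphs, which may be long chains of layers with arbitrary feedback edges.

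Usevitch, Garg and Panagou [1] proposed a filter that discards the $F$ farthest in-neighbors. With the Euclidean norm it needs no common frame, and it gives finite-time convergence with bounded inputs and redundancy $3F+1$ in every dimension. Their result requires a Resilient Directed Acyclic Graph (RDAG), in which each agent listens only to agents in earlier layers. This raises the question studied here: can redundancy remain independent of dimension when the graph has cycles and the agents do not know which edges lead toward the leaders?

We show that it can, at a cost slightly below logarithmic in the size of the network, and that this cost is unavoidable. The following results hold for the memoryless, frame-free and label-free controllers defined in Section II.

1. We give a bounded controller that reaches formation in finite time, in every dimension, on all strongly $r$-robust digraphs with $n\ge16F$ agents, for an $r$ of order $F\log(n/F)/\log\log(n/F)$. The filter of [1] needs $r$ of order at least $\sqrt{nF}$ on such graphs.
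2. We prove a matching lower bound for all controllers in the class. For $n\ge(4d)^{6d}F$ the threshold is exactly $(d+1)F+1$.
3. With $r$ a sufficiently large multiple of $F\log n/\log\log n$, we bound the distance of all trajectories from their initial convex hull, independently of $d$.
4. We prove exponential convergence in discrete time when the step decays slowly enough.

To the best of our knowledge, the first two results have no counterpart in the literature. Our constants are large, so the improvement over $(d+1)F+1$ concerns high dimensions.

Several tools come from earlier work. Our Lyapunov function is a trimmed mean width. Its planar untrimmed form, the perimeter of the convex hull, is used for gathering in [10], and mean width is used to bound the length of descent curves in [11]. Our weights are a regularized form of Forster's scaling [12], obtained from a log-determinant program as in [13]. That scaling has been used to compute centerpoints [14], [15]. The no-dimension centerpoint theorem of [16] allows an error in distance, whereas our analysis needs an error measured by a proportion of directions. Deadlock by symmetry is a classical argument for anonymous robots [17].

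Section II gives the model and the main theorem. Sections III and IV treat continuous and discrete time. Section V constructs the worst-case networks, and Section VI concludes.

## II. Modeling and Problem Formulation

### A. Notation

A digraph is written $\mathcal D=(\mathcal V,\mathcal E)$, and $\mathcal V_i$ is the set of in-neighbors of $i$. The norm $\|\cdot\|$ is Euclidean and logarithms are natural. We write $\mathbb P_\mu$ and $\mathbb E_\mu$ for probability and expectation over a Gaussian vector $g\sim N(\mu,I_d)$, and omit the subscript when $\mu=0$. This vector appears only in the analysis. The controllers are deterministic.

### B. Problem Definition

As in [1], agent $i$ has position $p_i\in\mathbb R^d$, a constant formation offset $\xi_i$, and shifted state $\tau_i=p_i-\xi_i$. There is a set $\mathcal L$ of leaders and a set $\mathcal A$ of adversaries, and these may intersect. The behaving agents are $\mathcal H=\mathcal V\setminus\mathcal A$, and the normal agents are $\mathcal N=\mathcal H\setminus\mathcal L$. The set $\mathcal A$ is $F$-local for an integer $F\ge1$, meaning that $|\mathcal V_i\cap\mathcal A|\le F$ for all $i\in\mathcal H$.

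Behaving leaders hold a common constant value $\tau_L$. Let $x_i=\tau_i-\tau_L$, $x=(x_i)_{i\in\mathcal H}$, and $\rho=\max_{i\in\mathcal H}\|x_i(0)\|$. Normal agents obey

$$\dot x_i=u_i,\qquad \|u_i\|\le u_M.$$

Agent $i$ receives a list $v_i=(v_{ij})_{j\in\mathcal V_i}$. If $j\in\mathcal H$, then $v_{ij}=x_j-x_i$. If $j\in\mathcal A$, then $v_{ij}(t)$ is an arbitrary measurable signal, which may depend on $i$.

A *law* is any map $\kappa$ from finite lists of vectors in $\mathbb R^d$ to the ball of radius $u_M$. No continuity is required. Each list is delivered in an unknown orthonormal frame and an unknown order, both of which may change with time. A similar convention is used for disoriented anonymous robots [18]. The possible outputs at a list $v$ are therefore

$$\mathcal O(v)=\{Q^T\kappa(Qv_\pi):\ Q\text{ orthogonal},\ \pi\text{ a permutation}\},$$

where $v_\pi$ is the reordered list and $Q$ acts on each entry. Since $\kappa$ may be discontinuous, we use the Krasovskii regularization

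$$U(v)=\bigcap_{\delta>0}\overline{\operatorname{conv}}\bigcup_{\|v'-v\|<\delta}\mathcal O(v').\tag{1}$$

A *solution* is an absolutely continuous trajectory with $\dot x_i\in U(v_i)$ for almost every $t$ and every $i\in\mathcal N$. The map $U$ is bounded and upper semicontinuous with nonempty compact convex values, so solutions exist for all time [19, §7]. If $\kappa$ is continuous, commutes with orthogonal maps and ignores order, then $U(v)=\{\kappa(v)\}$ and these are ordinary solutions.

A law *succeeds* on $(\mathcal D,\mathcal L)$ if every solution satisfies $x(t)\to0$, for every initial state, every $F$-local set $\mathcal A$ and all adversarial signals.

### C. Graph Theoretical Conditions

**Definition 1** ([3]). The digraph $\mathcal D$ is *strongly $r$-robust* with respect to $\mathcal L$ if every nonempty $\mathcal S\subseteq\mathcal V\setminus\mathcal L$ contains an agent with at least $r$ in-neighbors outside $\mathcal S$.

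Equivalently, the non-leaders can be ordered so that each has at least $r$ in-neighbors among the leaders and the earlier agents. The RDAGs analyzed in [1] have this property and have no edges from later agents to earlier ones. Here such edges are unrestricted.

Let $r^*(n,d,F)$ be the least $r$ for which some law succeeds on every strongly $r$-robust pair $(\mathcal D,\mathcal L)$ with at most $n$ agents.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$, $F\ge1$ and $n\ge16F$,*

$$cF\min\{d,\Lambda\}\le r^*(n,d,F)\le CF\min\{d,\Lambda\},\qquad \Lambda=\frac{\log(n/F)}{\log\log(n/F)}.$$

*If $n\ge(4d)^{6d}F$, then $r^*(n,d,F)=(d+1)F+1$. The upper bounds are attained by laws under which every solution satisfies $x(t)=0$ for all $t\ge16n\sqrt{2\log n}\,\rho/u_M$.*

The proof is completed in Section V-C.

## III. Continuous-time System

### A. Filtering Algorithm and Control Law

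The filter sorts by norm, as in [1], but it retains the farthest in-neighbors. Their bearings are passed to a *steering rule* $s$, which maps a list $b=(b_1,\dots,b_r)$ of unit or zero vectors to a vector $s(b)\in\mathbb R^d$.

> **Algorithm 1: Farthest-Neighbor Filtering**
>
> 1. If the list has fewer than $r$ entries, or at most $F$ nonzero entries, return $0$.
> 2. Keep the $r$ entries of largest norm, breaking ties by position in the list.
> 3. Divide each nonzero kept entry by its norm, obtaining $b_1,\dots,b_r$.
> 4. Return $u_M\,s(b)/\|s(b)\|$, or $0$ if $s(b)=0$.

The test on nonzero entries in step 1 is taken from [1].

To motivate the requirement on $s$, suppose that agent $i$ is the unique extreme behaving agent in a direction $g$. Then all but $F$ of its bearings have negative inner product with $g$, and the agent should not advance along $g$. We ask for this in almost all directions.

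**Definition 2.** Let $C_f(b)$ be the set of $g\in\mathbb R^d$ such that $\langle g,b_j\rangle<0$ for at least $r-f$ indices $j$. A rule $s$ is *$(f,\varepsilon)$-safe* if, for every $b$,

$$\mathbb P\{g\in C_f(b)\ \text{and}\ \langle g,s(b)\rangle\ge0\}\le\varepsilon.$$

Safety is preserved when $f$ decreases or $\varepsilon$ increases. It is also preserved by changes of frame and order. We use two rules.

**Centerpoint rule.** Let $r\ge(d+1)F+1$. Any $d+1$ sublists of length $r-F$ share an entry. By Helly's theorem, the convex hulls of all such sublists have a common point, and we take one such point as $s(b)$. If $g\in C_F(b)$, then $\langle g,s(b)\rangle<0$. The rule is therefore $(F,0)$-safe. This is the usual safe point [6], [7], applied to bearings.

**Weighted rule.** Let

$$f=2F,\qquad q=\Big\lfloor\frac r{64F}\Big\rfloor,\qquad \sigma=\frac1{8f},\qquad \eta=\frac{q^{-q}}{r^2},$$

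and assume $q\ge8$. Let $G$ be the $r\times r$ matrix $(\langle b_j,b_k\rangle)_{j,k}+\eta I$, and write $W=\operatorname{diag}(w)$. Define

$$s(b)=\sum_{j=1}^r w_jb_j,\qquad w=\arg\min_{w_j>0}\Big[\log\det(I+WGW)-2\sigma\sum_j\log w_j\Big].\tag{2}$$

The weights depend only on the inner products of the bearings. The rule uses neither $n$ nor $d$.

**Theorem 2.** *The weights in (2) exist and are unique. In every dimension, the weighted rule is $(2F,\varepsilon_q)$-safe, where*

$$\varepsilon_q=8\left(\frac{5\log q}{q}\right)^{q/2}.$$

*Proof.* **Step 1: the weights.** Put $t_j=2\log w_j$. Expanding the determinant in principal minors, the objective becomes

$$\log\sum_{J\subseteq\{1,\dots,r\}}\det(G_J)\,e^{\sum_{j\in J}t_j}-\sigma\sum_jt_j.$$

All the minors are positive, so this function is strictly convex. Up to an additive constant it is at least $\sum_j(\max\{t_j,0\}-\sigma t_j)$, so it is coercive. Hence it has a unique minimizer.

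Let $M=WGW$ and $P=M(I+M)^{-1}$ at the minimizer. The derivative with respect to $t_j$ is $P_{jj}-\sigma$. Thus

$$P_{jj}=\sigma\ \text{ for all }j,\qquad 0\preceq P\preceq I,\qquad P\preceq M.\tag{3}$$

**Step 2: reduction to a Gaussian vector with covariance $M$.** Let $g'\sim N(0,I_r)$ be independent of $g$, and set

$$y_j=w_j\big(\langle g,b_j\rangle+\sqrt\eta\,g'_j\big).$$

Then $y\sim N(0,M)$. Let $B$ be the event in Definition 2. Let $B'$ be the event that $\sum_jy_j\ge0$ and at most $f$ coordinates of $y$ are nonnegative.

For a unit vector $b_j$, the signs of $y_j$ and $\langle g,b_j\rangle$ differ with probability $\arctan(\sqrt\eta)/\pi\le\sqrt\eta$. The event $\sum_jw_jg'_j\ge0$ has probability $1/2$ and is independent of $B$. If both events occur and no such signs differ, then $B'$ occurs. Therefore

$$\tfrac12\mathbb P(B)\le\mathbb P(B')+q^{-q/2}.\tag{4}$$

**Step 3: on $B'$, the vector $y$ is small.** Let $S$ index the $f$ coordinates of $y$ of largest absolute value. On $B'$, the nonnegative coordinates carry at least half of $\|y\|_1$, so $\|y_{S^c}\|_1\le\|y_S\|_1$. By a standard estimate from sparse recovery,

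$$\|y_{S^c}\|^2\le\|y_{S^c}\|_\infty\|y_{S^c}\|_1\le\|y_S\|_1^2/f\le\|y_S\|^2.$$

Hence $\|y\|\le\sqrt2\,\|y_S\|$ on $B'$.

Put $z=(I-P)y/\sqrt\sigma$ and $Z=\|z_S\|/\sqrt f$. The covariance of $z$ is $M(I+M)^{-2}/\sigma\preceq P/\sigma$, so each $z_j$ has variance at most one. By (3), each row of $P$ has norm at most $\sqrt\sigma$. Since $y=Py+\sqrt\sigma z$, on $B'$ we have

$$\|y_S\|\le\sqrt{f\sigma}\,(\|y\|+Z)\le\tfrac12\|y_S\|+Z/\sqrt8.$$

Thus $\|y_S\|\le Z/\sqrt2$, and

$$\|y\|_1\le2\sqrt f\,\|y_S\|\le\sqrt{2f}\,Z=4f\sqrt\sigma\,Z\quad\text{on }B'.\tag{5}$$

Convexity gives $e^{Z^2/4}\le f^{-1}\sum_{j=1}^re^{z_j^2/4}$. Each term of the sum has expectation at most $\sqrt2$, and $r/f\le64q$. For $h=\sqrt{2q\log q}$, Markov's inequality gives

$$\mathbb P(Z>h)\le91q\cdot q^{-q/2}\le(5\log q/q)^{q/2},\tag{6}$$

where the last inequality uses $q\ge8$.

**Step 4: the vector $y$ is rarely that small.** Let $a_1,\dots,a_r$ be the columns of $P^{1/2}$. Then $\|a_j\|^2=\sigma$ and $\sum_ja_ja_j^T\preceq I$. For a subspace of dimension at most $q-1$, the squared norms of the projections of the $a_j$ sum to at most $q-1$. So all but at most $2(q-1)/\sigma<16fq$ of these vectors have squared distance at least $\sigma/2$ from the subspace.

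Because $r\ge32fq$, we can greedily select $16f$ disjoint groups of $q$ indices such that each selected vector has squared distance at least $\sigma/2$ from the span of its predecessors in its group. Indeed, at each choice fewer than $16fq$ indices have been used and fewer than $16fq$ are unsuitable. For every group $J$,

$$\det M_J\ge\det P_J\ge(\sigma/2)^q.$$

The density of $y_J$ is therefore at most $(\pi\sigma)^{-q/2}$. An $\ell_1$ ball of radius $a$ in $\mathbb R^q$ has volume $(2a)^q/q!$. Using $q!\ge(q/e)^q$, we obtain

$$\mathbb P\big(\|y_J\|_1\le\tfrac12\sqrt\sigma h\big)\le\frac{(h/\sqrt\pi)^q}{q!}\le\Big(\frac{2e^2\log q}{\pi q}\Big)^{q/2}\le\Big(\frac{5\log q}q\Big)^{q/2}.$$

On $B'\cap\{Z\le h\}$, inequality (5) forces at least half of the $16f$ groups to satisfy $\|y_J\|_1\le\frac12\sqrt\sigma h$. By Markov's inequality, this has probability at most $2(5\log q/q)^{q/2}$. Together with (6), this gives $\mathbb P(B')\le3(5\log q/q)^{q/2}$. Substituting in (4) proves the theorem. ∎

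### B. Convergence Analysis

The following assumption is in force through the end of Section IV.

**Assumption 1.** The digraph has at most $n$ agents and is strongly $r$-robust with $r\ge2F+1$. The set $\mathcal A$ is $F$-local and $\mathcal N\ne\emptyset$. For an integer $1\le\ell\le F$, the normal agents apply Algorithm 1 with an $(F+\ell-1,\varepsilon)$-safe rule.

We first remove the adversarial signals from the dynamics. Consider sequences of lists for agent $i$ whose behaving entries tend to $x_j-x_i$ and whose adversarial entries are arbitrary. Let $\bar U_i(x)$ be the convex hull of all limits of outputs of Algorithm 1 along such sequences, in arbitrary frames and orders.

This map is bounded, has closed graph, and has nonempty compact convex values. The set (1) is the convex hull of the limit outputs at $v$, so $U(v_i)\subseteq\bar U_i(x)$. Every solution therefore satisfies

$$\dot x_i\in\bar U_i(x)\quad(i\in\mathcal N),\qquad x_i=0\quad(i\in\mathcal H\cap\mathcal L).\tag{7}$$

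All results of this subsection hold for every solution of (7).

Call $i\in\mathcal N$ *exposed* if at least $r-F$ of its behaving in-neighbors $j$ have $x_j\ne x_i$. For $\mu\in\mathbb R^d$ and $\beta=\|\mu\|$, define

$$\omega_0=2\sqrt\varepsilon,\qquad \omega_\mu=(2+\beta)e^{\beta^2/4}\varepsilon^{1/4}\quad(\mu\ne0).$$

The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, shows that every measurable $\theta:\mathbb R^d\to[0,1]$ satisfies

$$(\mathbb E_\mu\theta)^2\le e^{\beta^2}\mathbb E\theta,\qquad(\mathbb E\theta)^2\le e^{\beta^2}\mathbb E_\mu\theta.\tag{8}$$

The first lemma shows that an exposed agent retreats, up to the error $\omega_\mu$, on average over directions in which it is nearly extreme.

**Lemma 1.** *Let $i$ be exposed. Let $\theta:\mathbb R^d\to[0,1]$ be measurable, with $\theta(g)=0$ whenever at least $\ell$ behaving agents $j$ have $\langle g,x_j\rangle>\langle g,x_i\rangle$. Then every $u\in\bar U_i(x)$ satisfies*

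$$\mathbb E_\mu[\theta(g)\langle g,u\rangle]\le u_M\big(\omega_\mu-\tfrac12(\mathbb E_\mu\theta)^2\big).\tag{9}$$

*Proof.* We may take $u_M=1$. Write $C(b)=C_{F+\ell-1}(b)$.

First let $u$ be the output of step 4 for a list $b$, and let $\theta$ be any $[0,1]$-valued function supported in $C(b)$. Put

$$p=\mathbb E_\mu\theta,\qquad B=C(b)\cap\{\langle g,s(b)\rangle\ge0\},\qquad\delta=\mathbb P_\mu(B).$$

Safety and (8) give $(2+\beta)\sqrt\delta\le\omega_\mu$. If $s(b)=0$, then $p\le\delta$ and (9) holds.

Otherwise $Y=\langle g,u\rangle$ is Gaussian with variance one and mean at most $\beta$ in absolute value. By Cauchy–Schwarz, $\mathbb E_\mu[\theta1_BY]\le(1+\beta)\sqrt\delta$. Outside $B$, we have $Y<0$ wherever $\theta>0$. Let $p'=\mathbb E_\mu[\theta1_{B^c}]$, so that $p-\delta\le p'\le p$. Since $\mathbb P_\mu(|Y|\le a)\le a$,

$$\mathbb E_\mu[\theta1_{B^c}|Y|]\ge\int_0^{p'}(p'-a)\,da=\tfrac12p'^2\ge\tfrac12p^2-\delta.$$

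These two estimates and $\delta\le\sqrt\delta$ give (9).

Now let $\theta$ be as in the statement. Since (9) is preserved under convex combinations of $u$, it suffices to treat a limit $u=\lim_ku^k$ of outputs as in the definition of $\bar U_i(x)$. Agent $i$ has at least $r$ in-neighbors. For large $k$ at least $r-F>F$ entries are nonzero, so step 1 does not stop the algorithm. Pass to a subsequence on which the set $\mathcal R$ of kept in-neighbors is constant, and let $b^k$ be their bearings.

We claim that $\mathcal R$ contains at least $r-F$ behaving agents $j$ with $x_j\ne x_i$. If $\mathcal R$ contains no behaving agent located at $x_i$, this follows from $F$-locality. Otherwise one kept entry tends to zero. The filter keeps the largest entries, so it then keeps every behaving in-neighbor with $x_j\ne x_i$, and the claim follows because $i$ is exposed.

For almost every $g$ with $\theta(g)>0$, all but at most $\ell-1$ of these agents satisfy $\langle g,x_j-x_i\rangle<0$. Hence $g\in C(b^k)$ for all large $k$. Apply the first part to $u^k$ and $\theta1_{C(b^k)}$, and pass to the limit by dominated convergence. ∎

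The Lyapunov function is the expected sum of the $\ell$ largest projections:

$$V_\mu(x)=\mathbb E_\mu\Big[\max_{S\subseteq\mathcal H,\ |S|=\ell}\ \sum_{i\in S}\langle g,x_i\rangle\Big],\qquad V=V_0.$$

Let $\theta_i(g)$ be the fraction of the maximizing sets $S$ that contain $i$. Let $\Omega=\{i\in\mathcal H:x_i\ne0\}$.

**Lemma 2.** *The following hold.*

*(a)* $\ \max_i\|x_i\|/\sqrt{2\pi}\le V(x)\le\ell\sqrt{2\log(n/\ell)}\,\max_i\|x_i\|$.

*(b)* $\ \sum_{i\in\Omega}\mathbb E\theta_i\ge\frac12\min\{|\Omega|,\ell\}$.

*(c) For each $\mu$, along every solution of (7) and for almost every $t$,*

$$\dot V_\mu\le u_M\sum_{i\in\Omega}\big(\omega_\mu-\tfrac12(\mathbb E_\mu\theta_i)^2\big).$$

*Proof.* (a) Definition 1 applied to $\mathcal S=\mathcal N$ shows that there are at least $r-F\ge\ell$ behaving leaders. The maximum in the definition of $V$ is thus at least $\max\{\langle g,x_i\rangle,0\}$ for every $i$. Taking expectations gives the lower bound. For $\lambda>0$, two applications of Jensen's inequality give

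$$e^{\lambda V/\ell}\le\frac1\ell\sum_{i\in\mathcal H}\mathbb Ee^{\lambda\langle g,x_i\rangle}\le\frac n\ell\,e^{\lambda^2\max_i\|x_i\|^2/2}.$$

Optimizing over $\lambda$ gives the upper bound.

(b) Let $m(g)$ be the number of behaving agents with $\langle g,x_i\rangle>0$. Every maximizing set contains at least $\min\{m(g),\ell\}$ members of $\Omega$. Almost surely $m(g)+m(-g)=|\Omega|$, so

$$\min\{m(g),\ell\}+\min\{m(-g),\ell\}\ge\min\{|\Omega|,\ell\}.$$

The claim follows because $g$ and $-g$ have the same distribution.

(c) The function $V_\mu$ is Lipschitz, so $V_\mu(x(t))$ is absolutely continuous. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Hence at almost every $t$, both $x$ and $V_\mu(x)$ are differentiable, and behaving agents with equal states have equal velocities. Fix such a time, and compute the functions $\theta_i$ at $x(t)$.

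For every $x'$ we have $V_\mu(x')\ge\sum_i\mathbb E_\mu[\theta_i\langle g,x_i'\rangle]$, with equality at $x'=x(t)$. Taking $x'=x(t+a)$ and letting $a\to0$ from both sides gives

$$\dot V_\mu=\sum_{i\in\mathcal H}\mathbb E_\mu[\theta_i\langle g,\dot x_i\rangle].$$

Agents outside $\Omega$ share their state with a leader, so their velocity is zero.

For $i\in\Omega$, the set $\mathcal S=\{j\in\mathcal H:x_j=x_i\}$ contains no leader. Some $i'\in\mathcal S$ has $r$ in-neighbors outside $\mathcal S$. At least $r-F$ of them are behaving, so $i'$ is exposed. Moreover $\theta_i=\theta_{i'}$ and $\dot x_i=\dot x_{i'}$, and $\theta_{i'}$ satisfies the hypothesis of Lemma 1. That lemma bounds the $i$th term as claimed. ∎

We can now prove finite-time convergence.

**Theorem 3.** *Suppose that Assumption 1 holds and $\varepsilon\le2^{-10}(\ell/n)^4$. Then every solution satisfies $x(t)=0$ for all $t\ge T$, where*

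$$T=16\max\{\ell,n/\ell\}\sqrt{2\log(n/\ell)}\ \frac\rho{u_M}.\tag{10}$$

*Proof.* Suppose $m=|\Omega|\ge1$, and put $a=\min\{m,\ell\}$. Lemma 2(b) and Cauchy–Schwarz give

$$\sum_{i\in\Omega}(\mathbb E\theta_i)^2\ge\frac{a^2}{4m}.$$

Since $a/m\ge\ell/n$, we also have $\omega_0\le(\ell/n)^2/16\le a^2/(16m^2)$. By Lemma 2(c), at almost every time with $x\ne0$,

$$\dot V\le-\frac{u_Ma^2}{16m}\le-\gamma u_M,\qquad\gamma=\frac1{16}\min\Big\{1,\frac{\ell^2}n\Big\}.\tag{11}$$

At almost every time with $x=0$, Lemma 2(c) gives $\dot V\le0$. Thus $V$ is nonincreasing and reaches zero by time $V(x(0))/(\gamma u_M)$. By Lemma 2(a), this time is at most $T$, and $V=0$ implies $x=0$. ∎

The weighted rule may take agents outside the convex hull of the initial behaving states. Shifting the mean of $g$ bounds this excursion.

**Theorem 4.** *Suppose that Assumption 1 holds with $\ell=1$ and $0<\varepsilon\le(2n)^{-48}$. Let $\mathcal K=\operatorname{conv}\{x_j(0):j\in\mathcal H\}$. Then every solution satisfies*

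$$\operatorname{dist}(x_i(t),\mathcal K)\le\rho\sqrt{\frac{40\log n}{\log(1/\varepsilon)}}\qquad(i\in\mathcal H,\ t\ge0).$$

*Proof.* Let $\beta^2=\log(1/\varepsilon)/20$, and let $\mu=\beta\nu$ for a unit vector $\nu$. Then $\varepsilon\le(2n)^{-24}e^{-10\beta^2}$. Using $2+\beta\le4e^{\beta^2/4}$ and $n\ge2$, we get

$$n\omega_\mu\le4n(2n)^{-6}e^{-2\beta^2}\le\tfrac12(2n)^{-4}e^{-2\beta^2}.$$

If $\Omega\ne\emptyset$, Lemma 2(b) gives an $i\in\Omega$ with $\mathbb E\theta_i\ge1/(2n)$. By (8), $\mathbb E_\mu\theta_i\ge(2n)^{-2}e^{-\beta^2}$. Lemma 2(c) now shows that $V_\mu$ is nonincreasing. Consequently,

$$\beta\langle\nu,x_i(t)\rangle\le V_\mu(x(t))\le V_\mu(x(0))\le\beta\max_{y\in\mathcal K}\langle\nu,y\rangle+\rho\sqrt{2\log n}.$$

Divide by $\beta$. Since $\nu$ is arbitrary, the distance bound follows. ∎

For the weighted rule with $\varepsilon_q\le(2n)^{-48}$, the excursion is $O\big(\rho\sqrt{\log n/(q\log q)}\big)$. Coordinate-wise filtering guarantees containment in the initial bounding box, whose corners can be at distance of order $\rho\sqrt d$ from the hull [5].

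Lemma 2(c) uses the graph only at the current instant. Theorems 3 and 4 therefore also hold for every solution on a time-varying digraph, provided that Assumption 1 holds at each instant with fixed sets $\mathcal V$, $\mathcal L$ and $\mathcal A$.

## IV. Discrete-time System

### A. Filtering Algorithm and Control Law

Let $u_i[t]$ be the output of Algorithm 1 at step $t$, computed in an arbitrary frame and order. For a positive integer $K$, the normal agents apply

$$x_i[t+1]=x_i[t]+2^{-t/K}u_i[t],\qquad t=0,1,\dots\tag{12}$$

Every step has length at most $u_M$. Unlike the continuous-time law, this one uses a common step counter.

### B. Convergence Analysis

**Theorem 5.** *Assume the hypotheses of Theorem 3 on a fixed digraph, and let $T$ be given by (10). There is a constant $K_0$, depending only on $n,d,F,r,\ell$ and the steering rule, such that for $K\ge\max\{K_0,2T\}$ every trajectory of (12) satisfies*

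$$\|x_i[t]\|\le2Ku_M\,2^{-t/K}\qquad(i\in\mathcal N,\ t\ge0).$$

*Proof.* Algorithm 1 is unchanged when its input is multiplied by a positive number, so we may take $u_M=1$. With $\gamma$ as in (11), we claim that for all sufficiently large $K$, every trajectory satisfies

$$V(x[0])\le\gamma K/2\quad\Longrightarrow\quad V(x[K])\le\gamma K/4.\tag{13}$$

Suppose there are counterexamples with $K\to\infty$. There are finitely many choices of $(\mathcal D,\mathcal L,\mathcal A)$, so we may assume that all the counterexamples use the same one. Put $s_t=K^{-1}\sum_{k<t}2^{-k/K}$. Let $y^K$ be the piecewise linear curve with $y^K(s_t)=x[t]/K$. We have $1/2<s_K\le1$ and $\lim_ts_t=2s_K$, so $y^K$ is defined on $[0,1]$.

On $[s_t,s_{t+1}]$, the velocity of $y_i^K$ is $u_i[t]\in\bar U_i(y^K(s_t))$. Thus $y^K$ is an Euler polygon for (7), with mesh at most $1/K$. The initial points are bounded by Lemma 2(a), and the curves are uniformly Lipschitz. A subsequence therefore converges uniformly on $[0,1]$.

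For a bounded upper semicontinuous inclusion with compact convex values, a uniform limit of Euler polygons with vanishing mesh is a solution [19, §7]. The limit $y$ thus solves (7), with $V(y(0))\le\gamma/2$. By (11), $y=0$ on $[1/2,1]$. Hence $V(x[K])/K=V(y^K(s_K))\to0$, a contradiction. This proves (13).

If $K\ge2T$, then $V(x[0])\le\gamma T\le\gamma K/2$. For each integer $j\ge0$, the sequence $t\mapsto2^jx[jK+t]$ is again a trajectory of (12). Induction with (13) gives $V(x[jK])\le2^{-j}\gamma K/2$, so $x[jK]\to0$. The error at step $t$ is therefore at most the total length of the remaining steps, which is at most $\sum_{k\ge t}2^{-k/K}\le2K\,2^{-t/K}$. ∎

## V. Worst-Case Networks

### A. Discarding the Farthest Neighbors

We first show why the filter had to change. The input in [1] is proportional to $\sum_jv_{ij}\|v_{ij}\|^{\alpha-1}$, where $0<\alpha\le1$ and the sum omits the $F$ farthest in-neighbors. Fix an integer $k\ge2$ and let $\delta=k^{-1/\alpha}$. Place four groups on a line.

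| Group | Size | State | In-neighbors |
|---|---|---|---|
| Leaders | $kF$ | $0$ | none |
| Normal group 1 | $kF$ | $1$ | all leaders, group 2 |
| Normal group 2 | $k(k-1)F$ | $1+\delta$ | $F$ leaders, group 1, adversaries |
| Adversaries | $F$ | $2+\delta$ | all leaders |

This digraph is strongly $kF$-robust and has $(k^2+k+1)F$ agents. Each normal agent discards $F$ leaders. The remaining sums for groups 1 and 2 are

$$-(k-1)F+k(k-1)F\delta^\alpha=0\qquad\text{and}\qquad-kF\delta^\alpha+F=0.$$

No agent moves. On general digraphs, this controller therefore needs redundancy of order at least $\sqrt{nF}$, even when $d=1$.

### B. A Network That Defeats Every Law

Call a list *balanced* if its entries are permuted by a finite group $\Gamma$ of orthogonal maps of $\mathbb R^d$ that has no nonzero common fixed vector.

**Lemma 3.** *If $v$ is balanced, then $0\in U(v)$ for every law.*

*Proof.* By (1), $U$ ignores order and satisfies $U(Qv)=QU(v)$ for orthogonal $Q$. Hence $QU(v)=U(v)$ for $Q\in\Gamma$. For any $u\in U(v)$, convexity gives $|\Gamma|^{-1}\sum_{Q\in\Gamma}Qu\in U(v)$. This vector is fixed by $\Gamma$, so it is zero. ∎

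A list with equally many copies of $a$ and $-a$ is balanced. So is a list with $F$ copies of each vertex of a regular $k$-simplex centered at zero. For the latter, use the symmetries of the simplex on its span, together with $\pm I$ on the orthogonal complement.

Let $E=\{x\in\mathbb R^{k+1}:\sum_jx_j=0\}$ and $\mathcal Z=E\cap\mathbb Z^{k+1}$. The next lemma finds a lattice simplex with all but one vertex pointing inward.

**Lemma 4.** *Let $k\ge1$, and let $x\in\mathcal Z$ satisfy $\|x\|>150k^6$. There are $c_0,\dots,c_k\in\mathcal Z$ that form a regular simplex centered at zero and satisfy $\|x+c_j\|<\|x\|$ for $1\le j\le k$.*

*Proof.* Let $e_0,\dots,e_k$ be the standard basis. The vectors $a_j=(k+1)e_j-\mathbf 1\in\mathcal Z$ form a regular simplex centered at zero. They have length $\sqrt{k(k+1)}$ and pairwise cosine $-1/k$.

Let $\nu=x/\|x\|$. After negating all the $a_j$ if necessary, we have $\langle a_0,\nu\rangle\le0$. The vector $z_*=a_0/\|a_0\|-\nu$ then has norm between $\sqrt2$ and $2$. The reflection $R_*$ across $z_*^\perp$ maps $a_0/\|a_0\|$ to $\nu$. Thus

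$$\langle R_*a_j,\nu\rangle=-\|a_j\|/k\qquad(j\ge1).$$

Round each coordinate of $4k^2z_*$ up or down while keeping the sum zero. This gives $z\in\mathcal Z$ with $\|z-4k^2z_*\|\le\sqrt{2k}$. In particular $0<\|z\|\le10k^2$, and the angle $\phi$ between $z$ and $z_*$ satisfies $\sin\phi\le1/(4k)$. The reflection $R$ across $z^\perp$ therefore has $\|R-R_*\|=2\sin\phi\le1/(2k)$. Define

$$c_j=\|z\|^2Ra_j=\|z\|^2a_j-2\langle a_j,z\rangle z\in\mathcal Z.$$

These vectors form a regular simplex centered at zero, and $0<\|c_j\|\le150k^5$. For $j\ge1$ we have $\langle c_j,\nu\rangle\le-\|c_j\|/(2k)$. Hence

$$\|x+c_j\|^2\le\|x\|^2-\|c_j\|\big(\|x\|/k-\|c_j\|\big)<\|x\|^2.\qquad∎$$

**Theorem 6.** *Let $1\le k\le d$. There is a strongly $(k+1)F$-robust digraph with at most $(4k)^{6k}F$ agents, together with an $F$-local adversary set, on which every law has a constant solution with $x_i\ne0$ for all $i\in\mathcal N$. All leaders are behaving. The adversaries stand still, and their states are measured correctly.*

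*Proof.* Identify $E$ isometrically with a subspace of $\mathbb R^d$. Let $r=(k+1)F$ and $R_0=150k^6$. Call the points $x\in\mathcal Z$ with $\|x\|\le2R_0$ *sites*, and place $r$ behaving agents at each site. Those at zero are the leaders. The other sites are connected as follows.

- If $0<\|x\|\le R_0$, each agent at $x$ listens to the $r$ leaders and to the $r$ agents at $2x$.
- If $\|x\|>R_0$, choose $c_0,\dots,c_k$ by Lemma 4 and place $F$ new adversaries at $x+c_0$. Each agent at $x$ listens to these adversaries and to $F$ behaving agents at each of the sites $x+c_1,\dots,x+c_k$.

Give each adversary the $r$ leaders as in-neighbors. The adversary set is $F$-local.

Order the leaders first, the adversaries next, and the normal agents by increasing norm of their sites. Every non-leader has at least $r$ earlier in-neighbors, so the digraph is strongly $r$-robust.

The list of a normal agent consists either of $r$ copies of each of $x$ and $-x$, or of $F$ copies of each of $c_0,\dots,c_k$. Both lists are balanced. By Lemma 3, the configuration is a constant solution.

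A site is determined by $k$ of its integer coordinates, so there are at most $(601k^6)^k$ sites. The number of agents is at most

$$(k+2)F(601k^6)^k\le F(1803k^6)^k\le(4k)^{6k}F.\qquad∎$$

The argument applies to each agent separately, so it also covers laws that differ between agents or vary with time. If a law commutes with orthogonal maps and ignores order, its value at a balanced list is exactly zero. For such laws the equilibrium does not depend on the regularization (1), and it persists in discrete time.

### C. Proof of Theorem 1

*Upper bounds.* Theorem 3, with the centerpoint rule and $\ell=1$, gives

$$r^*\le(d+1)F+1\le3dF.$$

Next, let $q\ge8$ be the least integer with

$$\varepsilon_q\le2^{-10}(F/n)^4.\tag{14}$$

Since $\log(1/\varepsilon_q)\sim\frac12q\log q$, we have $q=O(\Lambda)$ uniformly for $n/F\ge16$. Theorems 2 and 3, with the weighted rule and $\ell=F$, give $r^*\le64qF$. For both rules, the time (10) is at most $16n\sqrt{2\log n}\,\rho/u_M$.

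*Lower bounds.* A strongly $r$-robust digraph is strongly $r'$-robust for every $r'\le r$. So a strongly $r$-robust digraph with at most $n$ agents on which all laws fail shows that $r^*>r$.

Consider one normal agent midway between $F$ behaving leaders and $F$ adversarial leaders, listening to all of them. Its list is balanced, so $r^*>2F$. This proves the lower bound for $16\le n/F<4^6$, where $\Lambda$ is bounded.

For $n/F\ge4^6$, let $k_0$ be the largest integer with $(4k_0)^{6k_0}\le n/F$. Then $k_0$ is at least an absolute positive constant times $\Lambda$. Theorem 6 with $k=\min\{d,k_0\}$ gives $r^*\ge(k+1)F+1$. If $n\ge(4d)^{6d}F$, then $k=d$, which matches the first upper bound exactly. ∎

## VI. Conclusion

For memoryless controllers without a common frame or neighbor labels, the redundancy needed for resilient formation on general digraphs has order $F\min\{d,\Lambda\}$. The independence from dimension that norm-based filtering achieves on acyclic graphs can thus be retained in the presence of cycles, with bounded inputs and finite-time convergence. The price is a slow and unavoidable growth with network size.

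Several questions remain. The constants have not been optimized. For example, (14) certifies $r=6400F$ for $n\le10^6F$ in every dimension, which improves on the centerpoint rule only when $d$ is in the thousands. The constant $K_0$ in Theorem 5 is not explicit. Theorem 6 excludes convergence from all initial states, but it does not show that its equilibrium attracts nearby trajectories. Finally, the lower bound is not claimed for protocols that use memory, randomization or additional messages.
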